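# Source Localization in Erdős–Rényi Networks: The Critical Infected Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rumor or an epidemic gradually erases the evidence of where it began. This paper determines how long the source of an independent cascade on the Erdős–Rényi (ER) random graph can be identified from one snapshot. Let $\mu$ be the average degree, $q$ the infection probability, and $\theta=q^2\mu$. For constant $q$, Zhu and Ying proved that their Short-Fat Tree (SFT) algorithm succeeds during the first two thirds of the spreading time, and that every algorithm fails once all nodes are infected. We obtain three results. (i) SFT succeeds until a fraction $(1-\epsilon)q$ of the network is infected. (ii) Under mild conditions, a new polynomial-time algorithm succeeds until the infected fraction reaches $(1-\epsilon)\rho^*$, where $\rho^*=\theta e^{1-\theta}$ for $\theta\le1$ and $\rho^*=1$ otherwise. (iii) Beyond $(1+\epsilon)\rho^*$, the success probability of every algorithm tends to zero. The threshold is therefore exact, including its constant, and the source can be lost while almost every node is still healthy.

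## I. Introduction

The source localization problem asks for the node at which a diffusion started, given the network and the set of nodes reached so far. It arises in tracing the first case of a disease, the machine that released a worm, or the origin of a false story. In each application, one needs to know how late the observation can be made.

Most guarantees for this problem concern trees. Zhu and Ying [1] went beyond trees by analyzing the independent cascade (IC) model on the ER graph with $n$ nodes, with infection probabilities bounded below by a constant $q$. Their main theorem [1, Theorem 3] says that the source is, with high probability, the only Jordan infection center if $\mu>3\log n$ and the observation time satisfies
$$t\le \frac{\log n}{(1+\alpha)\log\mu}\qquad\text{for some }\alpha>\tfrac12. \tag{1}$$
Their impossibility result [1, Theorem 5] starts at $t_u=\lceil \log n/\log(q\mu)\rceil+2$, when the whole network is infected. About a third of the duration of the cascade lies between these bounds.

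Our possibility and impossibility results are the following.

1. The conclusion of [1, Theorem 3] holds as long as at most $(1-\epsilon)qn$ nodes are infected. Condition (1) allows fewer than $n^{2/3}$. Our hypotheses include those of [1], with unequal infection probabilities.

2. Suppose that all edges have the same infection probability $q$, which may depend on $n$, and that $q\mu\gg\log n$. Define
$$\theta=q^2\mu,\qquad \rho^*(\theta)=\begin{cases}\theta e^{1-\theta},&\theta\le1,\\ 1,&\theta\ge 1.\end{cases}$$
   - (i) If the infected fraction is at most $(1-\epsilon)\rho^*$, a polynomial-time algorithm finds the source with high probability. The only further requirement is that $t$ grow faster than an iterated logarithm.
   - (ii) If the infected fraction is at least $(1+\epsilon)\rho^*$, every algorithm fails with high probability, whatever its running time.

When $\theta\to0$, the source is thus lost at $(e+o(1))q^2\mu n=o(n)$ infections.

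### A. Related Work

Shah and Zaman [2] introduced rumor centrality, and Zhu and Ying [3] introduced the Jordan infection center as a source estimator. Both analyses are for trees. Besides [1], three papers address random graphs: 1) [4] treats several sources and partial observations, with the same bounds $\frac23t_u$ and $t_u$; 2) [5] proves phase transitions for the IC model on trees when only the newly infected nodes are seen, and these carry over to sparse random graphs for $o(\log n)$ steps; 3) [6] uses linearized epidemic dynamics to estimate a time after which detection becomes difficult.

The infection subgraph is a tree obscured by random edges. Such models have been studied for planted paths and $D$-ary trees in graphs of bounded average degree [7], and for uniform attachment trees [8].

We borrow two ideas from work on planted dense subgraphs: 1) message passing with an exponential nonlinearity, and the constant $e$ that it produces, appear in [9], [10], [11], and [11] also uses $\log^* n$ rounds followed by voting; 2) orthogonal expansions in the noise variables are used in [12], [13] to rule out low-degree polynomial estimators. Our lower bound covers all estimators. We obtain it by expanding only the part of the infection tree that is connected to the source, with a reference measure that depends on the expanded part.

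Section II presents the model and the algorithm. Section III states the results and outlines their proofs. Complete proofs are in the appendices.

## II. Model and Algorithm

### A. Model

Let $G$ be the ER graph on $V=\{1,\dots,n\}$ with wiring probability $p\to0$, and let $\mu=np$. The source $s$ is uniform on $V$ and independent of $G$. Every pair of nodes has a deterministic infection probability $q_{uv}=q_{vu}\ge q$. The model is *homogeneous* if $q_{uv}=q$ for all pairs. Put $\lambda=q\mu$, so that $\theta=\lambda^2/\mu$.

We use the live-edge description of the IC model [14]. Each edge $uv$ of $G$ is independently *live* with probability $q_{uv}$, and $H$ is the graph of live edges. *Level* $j$ is the set $L_j$ of nodes at $H$-distance $j$ from $s$. Write $n_j=|L_j|$ and $B_j=L_0\cup\dots\cup L_j$.

At a deterministic time $t=t(n)$, the observer sees $G$ and the infected set $\mathcal I=B_t$. Let $m=|\mathcal I|$. In the homogeneous model, the infected fraction $m/n$ is asymptotic to
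$$\rho=1-\exp(-\lambda^t/n).$$

A *Jordan infection center* is a node of minimum eccentricity in the induced graph $G[\mathcal I]$. The SFT algorithm of [1] returns such a node.

We write w.h.p. for "with probability tending to one." The letters $c,C$ denote positive constants that may change from line to line, and $\log^*$ is the iterated logarithm. Notation introduced in an appendix is local to it.

### B. The Rewind Algorithm

The *height* of a node in $L_j$ is $t-j$. The algorithm first estimates the set of nodes of height at least $K$, and then removes one level at a time. It uses $p$, $q$ and a margin $\epsilon$, but not $t$.

Set
$$p'=\frac{p-pq}{1-pq},\qquad d=p'm,\qquad K=K_0+\log^*\lambda+2.$$
The bounded integer $K_0$ and the functions $g_1,\dots,g_{K_0}:\mathbb R\to[0,1]$ are specified in Appendix B. The last function is a threshold, and the others are truncated exponentials.

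**Algorithm 1: Score$(v,x,i)$.**

1. If $i=0$, return $1$.
2. Let $\Sigma$ be the sum of Score$(w,v,i-1)$ over the infected neighbors $w\ne x$ of $v$. Let $\deg$ be the number of all neighbors of $v$ other than $x$.
3. Let $\bar f$ be the average of Score$(w,\emptyset,i-1)$ over $\lceil\lambda^3\rceil$ fresh independent uniform samples $w\in\mathcal I$.
4. If $i\le K_0$, return $g_i(\xi)$, where $\xi=(\Sigma-\deg\cdot\frac mn\bar f)/\lambda$. Otherwise return $\mathbf 1\{\Sigma-d\bar f\ge\lambda/2\}$.

**Algorithm 2: Rewind.**

1. Let $A_0=\{v\in\mathcal I:\text{Score}(v,\emptyset,K)=1\}$.
2. For $0\le i<n$, let $A_{i+1}$ be the set of infected nodes with at least $\lambda/2$ neighbors in $A_i$.
3. Return a node of the last nonempty set $A_i$, or an arbitrary node if there is none.

## III. Main Results

Throughout, $\epsilon\in(0,1)$ is fixed.

### A. Main Result 1 (SFT Succeeds up to the Fraction $q$)

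**Theorem 1.** *Suppose that $q\le q_{uv}\le C_0q$ for all pairs and that $\lambda\ge(\log n)/C_0$, where $C_0$ is a constant. Then*
$$\Pr\big(|\mathcal I|\le(1-\epsilon)qn\ \text{ and }\ s\text{ is not the only Jordan infection center}\big)\to0.$$

The proof is in Appendix A. We grow a ball around an arbitrary infected node $v\neq s$. Edges outside the infection tree multiply its size by about $pm\le(1-\epsilon)\lambda$ per step, which is slower than the cascade. After $t-1$ steps the ball has $O(m/\lambda)$ nodes, and one more step cannot cover $\mathcal I$.

**Remark 1.** For constant $q$ and $\mu>3\log n$, the hypotheses hold automatically. Since $\mathbb E|\mathcal I|\le2\mu^t$, SFT succeeds whenever $t\le\log n/\log\mu-1$, and also under (1) for every $\alpha>0$.

### B. Main Result 2 (Detection below the Critical Fraction)

**Theorem 2.** *In the homogeneous model, suppose that $\lambda/\log n\to\infty$, that $t/\log^*\lambda\to\infty$, and that*
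$$\rho\le(1-\epsilon)\rho^*(\theta).$$
*Then w.h.p. Rewind runs in polynomial time and returns $s$.*

The proof is in Appendix B. In the first rounds the statistic $\xi$ is asymptotically Gaussian. Its signal-to-noise ratio follows the recursion $\sigma\mapsto(\theta/\rho)e^\sigma-\theta$, which diverges from $0$ when $\rho<\rho^*$. Counting neighbors then removes the remaining errors.

### C. Main Result 3 (Impossibility above the Critical Fraction)

**Theorem 3.** *In the homogeneous model, suppose that $\lambda/\log n\to\infty$ and that*
$$\rho\ge(1+\epsilon)\rho^*(\theta).$$
*Then $\Pr(\hat s=s)\to0$ for every estimator $\hat s(G,\mathcal I)$, even one that knows $p$, $q$ and $t$.*

The proof is in Appendix C. We write the law of the observation as an exact signed sum over subtrees containing the source. Each term is compared with a measure under which the source is independent of the observation. Orthogonality reduces the comparison to a weighted count of rooted trees. This count is governed by the equation $x=\rho^{-1}e^{\theta(x-1)}$, which has a solution in $[1,1/\theta]$ when $\theta<1$ and $\rho\ge\theta e^{1-\theta}$.

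**Corollary 1.** *In the homogeneous model, suppose that $\lambda/\log n\to\infty$ and $\mu=n^{o(1/\log^*n)}$. For every sequence $t(n)$, the source can be found w.h.p. in polynomial time if $\rho\le(1-\epsilon)\rho^*$. Every estimator fails w.h.p. if $\rho\ge(1+\epsilon)\rho^*$.*

*Proof.* Run SFT if $m\le qn/2$, and Rewind otherwise. If $\rho<q/4$, then SFT is used w.h.p., by Lemma 1 below. Otherwise $\lambda^t\ge qn/4\ge n/\mu$, so $t/\log^*\lambda\to\infty$. Theorems 1–3 now apply. ∎

**Remark 2.** Consider the homogeneous model with constant $q$ and $\mu\gg\log n$, and let $t_1$ be the last time with $\rho\le q/2$. SFT succeeds through time $t_1$. At time $t_1+2$ every node is infected w.h.p., by Step 1 of Appendix C. The gap of about $t_u/3$ slots in [1] thus shrinks to at most one slot.

**Remark 3.** Take $\mu=\sqrt n$ and $\lambda=\log^2n$. Theorems 2 and 3 place the transition at $(e+o(1))\sqrt n\log^4n$ infected nodes, which is at about time $t_u/2$.

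## IV. Conclusions

We extended the guarantee for SFT from fewer than $n^{2/3}$ infected nodes to $(1-\epsilon)qn$. We also identified $\rho^*(q^2\mu)$ as the critical infected fraction, both for efficient algorithms and for unrestricted ones. Our results do not cover bounded $\lambda$ or the window $\rho=(1+o(1))\rho^*$. For $\theta\ge1$, this window is the stage at which only $o(n)$ nodes remain healthy.

## References

[1] K. Zhu and L. Ying, "Source localization in networks: Trees and beyond," arXiv:1510.01814, 2015.

[2] D. Shah and T. Zaman, "Rumors in a network: Who's the culprit?" *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] K. Zhu and L. Ying, "Information source detection in the SIR model: A sample path based approach," arXiv:1206.5421, 2012.

[4] K. Zhu, Z. Chen, and L. Ying, "Catch'em all: Locating multiple diffusion sources in networks with partial observations," arXiv:1611.06963, 2016.

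[5] P. Berenbrink, M. Hahn-Klimroth, D. Kaaser, L. Krieg, and M. Rau, "Inference of a rumor's source in the independent cascade model," *Proc. UAI*, 2023.

[6] C. Shah et al., "Finding patient zero: Learning contagion source with graph neural networks," arXiv:2006.11913, 2020.

[7] L. Massoulié, L. Stephan, and D. Towsley, "Planting trees in graphs, and finding them back," *Proc. COLT*, 2019.

[8] L. Devroye, G. Lugosi, and N. Maitra, "Finding Adam in noisy trees," arXiv:2607.18201, 2026.

[9] Y. Deshpande and A. Montanari, "Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time," *Found. Comput. Math.*, vol. 15, 2015.

[10] A. Montanari, "Finding one community in a sparse graph," arXiv:1502.05680, 2015.

[11] B. Hajek, Y. Wu, and J. Xu, "Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time," arXiv:1510.02786, 2015.

[12] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, vol. 50, 2022.

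[13] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," *Proc. STOC*, 2025.

[14] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," *Proc. KDD*, 2003.

## Appendix A. Proof of Theorem 1

We first control the sizes of the levels.

**Lemma 1.** *If $\lambda\to\infty$ and $t\ge1$, the following hold w.h.p.*

*(a) If $|B_t|\le(1-\epsilon)n$, then $n_j\ge c\lambda^{j-i}n_i$ for all $0\le i\le j\le t$.*

*(b) If the model is homogeneous and $\lambda^{t-1}=o(n)$, then $n_j=(1+o(1))\lambda^j$ uniformly in $j<t$, and both $n_t$ and $|B_t|$ equal $(1+o(1))\rho n$.*

*Proof.* Given $L_0,\dots,L_j$, the size $n_{j+1}$ is a sum of independent indicators with mean
$$M_j\ge(n-|B_j|)\big(1-(1-\lambda/n)^{n_j}\big).$$
Equality holds in the homogeneous case. By Chebyshev's inequality, $|n_{j+1}/M_j-1|\le M_j^{-1/3}$ except with probability $M_j^{-1/3}$.

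While $|B_j|\le(1-\epsilon)n$, we have $M_j\ge\frac\epsilon2\min(\lambda n_j,n)$. As long as the estimates hold, the levels therefore grow by a factor of at least $\epsilon\lambda/4$ until they have order $n$, after which $O(1)$ steps remain in this range. Thus $\sum_jM_j^{-1/3}=o(1)$, and w.h.p. all these estimates hold.

Now $n-|B_{j+1}|\le ne^{-\lambda n_j/n}+n^{2/3}$. So $|B_{j+1}|\le(1-\epsilon)n$ forces $\lambda n_j\le Cn$, and then
$$\frac{n_{j+1}}{\lambda n_j}\ge\exp\Big(-C\Big[M_j^{-1/3}+\frac{|B_j|}n+\frac{\lambda n_j}n\Big]\Big)\ge c.$$
By geometric growth, the brackets have a bounded sum over $j<t$. This proves (a).

In case (b), $M_j\le\lambda n_j$ gives $n_j\le(1+o(1))\lambda^j$ for $j<t$. The brackets with $j\le t-2$ therefore sum to $o(1)$. Finally, $M_{t-1}=(1+o(1))\rho n$ and $|B_{t-1}|=o(\rho n)$. ∎

Theorem 1 is trivial for $t=0$. Let $t\ge1$, and condition on levels that satisfy Lemma 1(a) and $m\le(1-\epsilon)qn$. Then $n_t=(1-o(1))m$ and $pm\le(1-\epsilon)\lambda$.

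### A. Bounds on the Infection Tree

Give each pair an independent exponential clock of rate $r_{uv}=-\log(1-pq_{uv})$. The pair is a live edge if its clock is at most $1$. The *parent* of $w\in L_{j+1}$ is the node of $L_j$ whose clock with $w$ is smallest. This defines a tree $T$ on $\mathcal I$.

Given the levels, the parents are independent, and $w$ chooses $u$ with probability proportional to $r_{uw}$. Given also $T$ and its clocks, the other pairs are edges independently. Each has probability at most $p$, because its clock is conditioned only to exceed some value.

**Lemma 2.** *W.h.p., for all $i\le j\le t$, every $u\in L_i$ has at most $Cn_j/n_i$ descendants in $L_j$.*

*Proof.* Consider the uniform distribution on $L_j$ and, if $j<t$, the parent distributions of the nodes of $L_{j+1}$. All their atoms are at most $C/n_j$. Let $\alpha_j$ be the largest mass that one of them gives to the descendants of $u$. Then $\alpha_i\le C/n_i$.

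Given the tree up to level $j$, the nodes of $L_{j+1}$ descend from $u$ independently, each with probability at most $\alpha_j$. Bernstein's inequality and a union bound give, for all $u$ and $j$,
$$\alpha_{j+1}\le\alpha_j+C\sqrt{\frac{\alpha_j\log n}{n_{j+1}}}+\frac{C\log n}{n_{j+1}}.$$
Hence $\sqrt{\alpha_{j+1}}\le\sqrt{\alpha_j}+C\sqrt{(\log n)/n_{j+1}}$. Summing, with Lemma 1(a) and $\log n\le C_0\lambda$, gives $\alpha_j\le C/n_i$. ∎

Let $N_u(b)$ count the nodes at tree distance $b$ from $u$, and let $P_b=\sum_{u\in\mathcal I}N_u(b)$. By Lemmas 1 and 2, any node has at most $Cm\lambda^{a-t}$ descendants $a$ levels below it. A tree path first ascends and then descends, so
$$N_u(b)\le Cm\lambda^{b-t}\qquad(0\le b\le t). \tag{2}$$

W.h.p. all degrees in $T$ are at most $C\lambda$. A path of length $b$, read from its deeper end, descends for at most $b/2$ steps. Hence $P_b\le4m(C\lambda)^{\lfloor b/2\rfloor}$, and
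$$P_0=m,\qquad\sum_{b\ge1}\frac{P_b}{m\lambda^b}=O(1/\lambda). \tag{3}$$
Fix a tree with these properties, together with its clocks.

### B. Bounds on the Ball around Another Node

Run breadth-first search in $G[\mathcal I]$ from $v\ne s$, and let $S_i$ be the set of nodes at distance $i$. Let $Y_i$ consist of the nodes outside $S_0\cup\dots\cup S_{i-1}$ that have a non-tree edge to $S_{i-1}$. Given the previous steps, nodes join $Y_i$ independently, each with probability at most $p|S_{i-1}|$.

Put $X_{a,b}=\sum_{u\in Y_a}N_u(b)$. Splitting a shortest path at its last non-tree edge gives
$$|S_i|\le N_v(i)+\sum_{a=1}^iX_{a,i-a}. \tag{4}$$
By (2) and Lemma 4, w.h.p. the bound
$$X_{a,b}\le\frac{e^\gamma-1}\gamma\,p|S_{a-1}|P_b+\frac{C\log n}\gamma\,m\lambda^{b-t} \tag{5}$$
holds for all $v$, all $a,b<t$, and both $\gamma=\epsilon/2$ and $\gamma=\frac12\log\lambda$.

Let $\sigma_i=|S_i|\lambda^{t-i}/m$. With $\gamma=\epsilon/2$, inequalities (2)–(5) give, for $i<t$,
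$$\sigma_i\le C+\Big(1+\frac\epsilon2\Big)\frac{pm}\lambda\sum_{a=1}^i\frac{P_{i-a}}{m\lambda^{i-a}}\sigma_{a-1}+C\log n\sum_{a\ge1}\lambda^{-a}\le C+\Big(1-\frac\epsilon3\Big)\max_{a<i}\sigma_a.$$
Thus $\sigma_i\le C$, and the ball of radius $t-1$ has $O(m/\lambda)$ nodes. With $\gamma=\frac12\log\lambda$, inequality (5) now gives
$$\sum_{a=1}^{t-1}X_{a,t-a}=O\Big(\frac m{\sqrt\lambda}+\frac m{\log\lambda}\Big)=o(m).$$

A node of $L_t$ within tree distance $t$ of $v$ must have the same level-one ancestor as $v$. By Lemma 2, there are $O(m/\lambda)$ such nodes.

After $t-1$ steps, the search has therefore determined at least $m/2$ nodes that can lie within distance $t$ of $v$ only by joining $Y_t$. Each avoids $Y_t$ independently, with probability at least $(1-p)^{|S_{t-1}|}\ge c$. Since $m(1-c)^{m/2}\to0$, w.h.p. every $v\ne s$ has eccentricity greater than $t$. The source has eccentricity at most $t$. ∎

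## Appendix B. Proof of Theorem 2

Here $\lambda^t=O(n)$, so Lemma 1(b) applies. After halving $\epsilon$, we may let $\rho$ denote $m/n$. Put $\kappa=\theta/\rho$. Since $\rho^*\le e\theta$, $m\ge c\lambda^t$ and $K=o(t)$, we have
$$d\le\mu\rho\le e\lambda^2,\qquad |B_{t-1}|\le Cm/\lambda,\qquad\lambda^{O(K)}=m^{o(1)}.$$

Write $G=H\cup D$, where $D$ is an ER graph with wiring probability $p'$, independent of $(H,s)$. The following properties hold w.h.p.

- **(P1)** All $H$-degrees are $(1+o(1))\lambda$. All but $o(\lambda)$ of the $H$-neighbors of a node of height $h\ge1$ have height $h-1$. A node of height $0$ has $(\rho+o(1))\lambda$ $H$-neighbors of height $0$, and $o(\lambda)$ of positive height.
- **(P2)** At most $\lambda^{O(K)}$ nodes are within $H$-distance $K$ of an $H$-cycle of length at most $2K$.
- **(P3)** Every node has $o(\lambda)$ $D$-neighbors in $B_{t-2}$.
- **(P4)** Every subset of $\mathcal I$ of size $a\le\sqrt m$ spans at most $6a$ edges of $G$.

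Properties (P1) and (P3) follow from Chernoff bounds on exposing the levels in order. They use $\lambda\gg\log n$, $\lambda n_j/n=O(1)$ for $j<t$, and $p|B_{t-2}|=O(1)$. Property (P2) follows from the degree bound and Markov's inequality, since the expected number of $j$-cycles in $H$ is at most $\lambda^j$.

For (P4), consider an ER graph on $N$ nodes with average degree $\nu=N^{o(1)}$. The expected number of sets of size $a\le\sqrt N$ that span at least $3a$ edges is at most $(C\nu^3/N)^a$. Apply this to $H$ and to $D[\mathcal I]$.

Condition on $(H,s)$ satisfying Lemma 1(b), (P1) and (P2).

### A. An Independent Version of the Scores

In the *ideal* version of Algorithm 1, every call draws its own $D$-neighbors, including each node of $V$ independently with probability $p'$. The call uses these together with its $H$-neighbors. A call made along an $H$-edge excludes that edge, and other calls exclude nothing. All subcalls then return independent values. Write $f_i$ for the value of an ideal call of depth $i$.

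Expose each pair of $D$ the first time it is needed. The real and ideal evaluations of Score$(v,\emptyset,K)$ then agree unless a node is called twice or a drawn $D$-edge also belongs to $H$.

Except with probability $\lambda^{O(K)}e^{-c\lambda^2}$, each call makes at most $\lambda^4$ subcalls. Call $v$, the samples, and the infected endpoints of drawn $D$-edges the *starting points*. If a node is called twice, then two starting points are within $H$-distance $2K$, or one of them lies in the set in (P2). Each new starting point is uniformly placed in $\mathcal I$, and the set it must avoid has $\lambda^{O(K)}$ nodes. Also, a call draws an edge of $H$ with probability at most $2\lambda p'\le C\lambda^3/m$.

For $v$ outside the set in (P2), the two evaluations therefore differ with probability at most $\lambda^{O(K)}/m$.

### B. The First $K_0$ Rounds

For $i\ge K_0$, let $\eta_i$ be the largest probability that an ideal call of depth $i$ fails to return $\mathbf 1\{\text{height}\ge i\}$. Given a constant $\eta>0$, we choose $K_0$ and the $g_i$ so that $\eta_{K_0}\le\eta$ for large $n$. Let $\kappa_0=20/(\epsilon^2\eta)$.

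**Case $\kappa>\kappa_0$.** Take $K_0=1$ and $g_1=\mathbf 1\{\xi\ge\epsilon/2\}$. By (P1), the $H$-neighbors contribute $1-\rho+o(1)\ge\epsilon-o(1)$ to $\xi$ at positive heights, and $o(1)$ at height zero. The contribution of the $D$-neighbors has mean zero and variance at most $1/\kappa$. Chebyshev's inequality gives $\eta_1\le\eta$.

**Case $\kappa\le\kappa_0$.** Now $q=\theta/\lambda\to0$, so $d=(1+o(1))\lambda^2/\kappa$. Suppose that the $g_i$ preceding the last one are positive and continuous. We claim that, at any fixed depth $i$, the statistic $\xi$ at a node of height $h$ is asymptotically Gaussian, uniformly over calls, with
$$\text{mean }\ \mathbf 1\{h\ge1\}\big(a_{i-1}(h-1)-\rho\, a_{i-1}(0)\big),\qquad\text{variance }\ \frac{b_{i-1}-\rho\, a_{i-1}(0)^2}\kappa. \tag{6}$$
Here $a_0(h)=b_0=1$. For $i\ge1$, $a_i(h)$ is the mean of $g_i$ under the Gaussian law (6), and $b_i$ is its second moment when $h=0$.

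We argue by induction. Let $a=\mathbb E\bar f$. Almost all infected nodes have height zero, so $a=a_{i-1}(0)+o(1)$. Give healthy nodes the value $0$ and write
$$\lambda\xi=\sum_{H\text{-neighbors}}(f_{i-1}-\rho a)+\sum_{D\text{-neighbors}}(f_{i-1}-\rho a)-\deg\cdot\rho(\bar f-a).$$
By (P1) and the law of large numbers, the first sum divided by $\lambda$ is within $o(1)$ of the mean in (6), in probability. The second sum consists of independent bounded terms, one for each node of $V$. Its mean is exactly zero, and its variance is $(1+o(1))d(b_{i-1}-\rho a_{i-1}(0)^2)$, so the central limit theorem applies. The last term has second moment $O(\lambda^4/\lambda^3)=o(\lambda^2)$. This proves (6).

Put $Z_i=\kappa\xi/a_{i-1}(0)$, and take $g_i=\min(1,e^{Z_i-R})$ for $i<K_0$. Let $R\to\infty$. By (6) and the Gaussian moment generating function, the variance of $Z_i$ tends to $\sigma_i$ and its mean tends to $\sigma_{\min(i,h)}$, where
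$$\sigma_0=0,\qquad\sigma_{i+1}=\kappa e^{\sigma_i}-\theta.$$

The hypothesis on $\rho$ gives $(1-\epsilon)\kappa\ge e^{\theta-1}$ if $\theta\le1$, and $(1-\epsilon)\kappa\ge\theta$ if $\theta\ge1$. In both cases $\kappa\ge1/e$, and $(1-\epsilon)\kappa e^\sigma\ge\theta+\sigma$ for all $\sigma\ge0$. Hence
$$\sigma_{i+1}\ge\sigma_i+\epsilon e^{\sigma_i-1}.$$

Choose $K_0=K_0(\epsilon,\eta)$ such that $\sigma_{K_0}\ge\max(2\sigma_{K_0-1},\,64\log(1/\eta))$. Take $g_{K_0}=\mathbf 1\{Z_{K_0}\ge\frac34\sigma_{K_0}\}$. The limiting error is at most $e^{-\sigma_{K_0}/32}\le\eta^2$. Since $(\kappa,\rho)$ ranges over a compact set, one large constant $R$ gives $\eta_{K_0}\le\eta$.

### C. The Counting Rounds

Let $i>K_0$, and suppose that $\eta_{i-1}\le1/10$. Then $a=\mathbb E\bar f\le\eta_{i-1}+C/\lambda$.

The contribution of the $D$-neighbors to $\Sigma$, minus $d\bar f$, is a sum of independent terms bounded by $1$. It has mean zero and variance at most $2da$. By (P1), the contribution of the $H$-neighbors is within $\lambda/5$ of $\lambda\mathbf 1\{\text{height}\ge i\}$, except with probability $e^{-c\lambda}$. Bernstein's inequality and $d\le e\lambda^2$ give
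$$\eta_i\le3\exp\Big(-\frac c{\eta_{i-1}+1/\lambda}\Big),$$
where $c$ depends only on $\epsilon$.

Choose $\eta$ small in terms of $c$. Then $1/\eta_i$ grows as a tower of exponentials and exceeds $\lambda$ within $\log^*\lambda+1$ rounds. One more round gives $\eta_K\le3e^{-c\lambda/2}=o(1/n)$. By the coupling and Markov's inequality, w.h.p.
$$|A_0\,\triangle\,B_{t-K}|\le\lambda^{O(K)}.$$

### D. Removing the Levels

Let $1\le j\le t-2$. By (P1) and (P3), a node in $B_{j-1}$ has at least $0.9\lambda$ neighbors in $B_j$, and any other node has at most $0.1\lambda$. Put $F_i=A_i\triangle B_{t-K-i}$. Every node of $F_{i+1}$ then has at least $0.4\lambda$ neighbors in $F_i$.

Take $F'\subseteq F_{i+1}$ of size $\min(|F_i|,|F_{i+1}|)$. Applying (P4) to $F'\cup F_i$ gives $0.2\lambda|F'|\le12|F_i|$. Hence $|F_{i+1}|\le60|F_i|/\lambda$. The errors vanish after $O(K)=o(t)$ rounds, so $A_{t-K}=\{s\}$ and the next set is empty.

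Finally, w.h.p. every node has at most $4\lambda^2$ infected neighbors. The algorithm then makes $m\lambda^{O(K)}=m^{1+o(1)}$ calls and runs in polynomial time. ∎

## Appendix C. Proof of Theorem 3

We use two small constants $\delta,\gamma>0$, chosen at the end in terms of $\epsilon$. Constants $C$ may depend on them, while the constants in $O(\gamma)$ and $O(\delta)$ are absolute. All $o(\cdot)$ bounds are uniform over the terms considered.

### Step 1: Reductions

Suppose first that $\lambda^t>3n\log n$. Let $j<t$ be the largest integer with $\lambda^j\le3n\log n$. Lemma 1(b), applied at time $j$, gives $\lambda n_j\ge2n\log n$ w.h.p. Each node outside $B_j$ then escapes infection in the next slot with probability at most $n^{-2}$. So $\mathcal I=V$ w.h.p. Since $s$ is independent of $G$, the success probability is $o(1)$.

From now on $\lambda^t\le3n\log n$. Condition on sizes $n_0,\dots,n_{t-1}$ satisfying Lemma 1(b). Put $B=B_{t-1}$ and $W=V\setminus B$. Then $|B|\le bn$, where $b=4(\log n)/\lambda\to0$.

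Replace $G$ by a multigraph in which each pair has independent Poisson numbers of live and dead edges. The live rate is $r=-\log(1-pq)$, and the total rate is $-\log(1-p)$. Merging parallel edges recovers the original model, so this can only help the observer. Also declare each node infected at time $t$ spontaneously with probability $n^{-2}$. This changes the success probability by at most $1/n$.

Let $p$ now denote the total rate, and redefine
$$\mu=np,\quad\lambda=nr,\quad q=r/p,\quad\theta=\lambda^2/\mu,\quad\rho=1-e^{-rn_{t-1}}.$$
Each parameter changes by a factor $1+o(1)$. After halving $\epsilon$, we have
$$\frac{e^{1-\theta}}\rho\le\frac1{(1+\epsilon)\theta},\qquad\theta\le\rho\le1,\qquad\frac{r^2}p=\frac\theta n,\qquad pn_{t-1}\ge\frac\rho q\ge\lambda. \tag{7}$$
In particular, $q=\theta/\lambda\to0$.

Give every live edge an independent uniform mark. For $1\le j<t$, the parent of $w\in L_j$ is the other end of its lowest-marked live edge to $L_{j-1}$, and we call that mark the mark of $w$. This defines a tree $T$ on $B$. Given the levels, the parents are independent and uniform, and they are independent of the marks of the nodes.

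The *history* consists of $L_0,\dots,L_{t-1}$, the tree $T$, and these marks. Given the history, the multigraph is $T$ plus independent Poisson edges, with rates

- in $[p-r,p]$ for pairs inside $B$;
- $p-r$ for pairs between $B_{t-2}$ and $W$;
- $p$ for all other pairs.

Between $L_{t-1}$ and $W$, a part $r$ of the rate is live. These live edges and the spontaneous infections determine $\mathcal I\cap W$.

Let $d_u$ be the number of children of $u$ in $T$. Let $\mathcal R$ be the event that $d_u=(1+o(1))\lambda$ for all $u\in B_{t-2}$. For a suitable $o(1)$, Chernoff's bound gives $\Pr(\mathcal R)\to1$.

### Step 2: An Exact Expansion

We use commuting operators on signed measures of observations. The operator $E_{uw}$ adds an edge $uw$, and $J_w$ makes $w$ infected. Loops are allowed and are ignored by the estimator. Put
$$\Delta_{uw}=E_{uw}-1,\qquad\bar\Delta_u=\frac1n\sum_{w\in V}\Delta_{uw}.$$
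Thus $e^{a\Delta_{uw}}$ changes a Poisson rate by $a$, and $1+\bar\Delta_u$ joins $u$ to a uniform node.

For each edge of $T$ from a parent $u$ to a child $w$, write $E_{uw}=(1+\bar\Delta_u)+(\Delta_{uw}-\bar\Delta_u)$. Multiply out, and group the terms by the component $\mathcal C$ of $s$ formed by the edges that take the second summand. This gives
$$\prod_{(u,w)\in T}E_{uw}=\sum_{\mathcal C}\ \prod_{(u,w)\in\mathcal C}(\Delta_{uw}-\bar\Delta_u)\prod_{u\in S}(1+\bar\Delta_u)^{d_u-e_u}\prod_{(u,w)\in T,\ u\notin S}E_{uw}. \tag{8}$$
Here $\mathcal C$ ranges over the subtrees containing $s$, $S$ is the node set of $\mathcal C$, and $e_u$ is the number of children of $u$ in $\mathcal C$. The *profile* of $\mathcal C$ is $\mathbf k=(k_j)_{j<t}$, where $k_j=|S\cap L_j|$. Put $k=|S|\le bn$.

Next consider the live edges between $S\cap L_{t-1}$ and a node $w\in W$. Set
$$x_w=r\sum_{u\in S\cap L_{t-1}}\Delta_{uw},\qquad R_w=e^{-x_w}-1+x_w.$$
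We have $E_{uw}J_w-1=\Delta_{uw}+(J_w-1)+\Delta_{uw}(J_w-1)$ and $J_w^2=J_w$. Therefore
$$\prod_{u\in S\cap L_{t-1}}e^{r(E_{uw}J_w-1)}=e^{x_w}\,e^{rk_{t-1}(J_w-1)}\big[1+(x_w-R_w)(J_w-1)\big]. \tag{9}$$
The first two factors produce the edges and the infection independently of each other.

Multiply out the brackets over $w\in W$. Each $w$ has three options:

- it contributes $1$;
- it becomes a child of some $u\in S\cap L_{t-1}$, with factor $r\Delta_{uw}(J_w-1)$;
- it joins a set $Z$, with factor $-R_w(J_w-1)$.

Let $\mathcal C^+$ be $\mathcal C$ together with these new children.

### Step 3: The Reference Measure

Put $B^\circ=B\setminus S$ and $U=V\setminus B^\circ=S\cup W$. The *outer history* consists of $B^\circ$, the levels and marks of its nodes, and the edges of $T$ inside $B^\circ$.

For each profile and outer history, define a probability measure $Q$ as follows. All of $B^\circ$ is infected, and the edges inside it have their true law. Pairs in $U$ have rate $p$. Each $v\in U$ is joined to $B^\circ$ at the rates of a node of $W$. It is infected if it has a live edge to $L_{t-1}\setminus S$, or if an independent event of probability $1-(1-n^{-2})e^{-rk_{t-1}}$ occurs. The measure $Q$ does not depend on where $s$ and $S$ lie in $U$.

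We realize the edges that meet $U$ as a superposition of independent pieces. An *arrow* is an edge that remembers the node from which it was drawn.

- The *main layer* has rate $(1-5\delta)p$ on pairs in $U$.
- The *correction layer* has rate $\delta p$ on pairs in $U$.
- For $v\in U$, the piece $O_v$ consists of arrows from $v$ to each node of $V$, at rate $\delta p$.
- For $v\in U$, the piece $Y_v$ consists of a second such family of arrows, the remaining edges from $v$ to $B^\circ$, and the status of $v$. These remaining edges include the live ones, but $Y_v$ does not record which are live.

The estimator sees only the superposition, so an operator may add its edge in any piece. We identify signed measures with their densities, and $\|\cdot\|$ is the norm of $L^2(Q)$.

Each term from Step 2 is obtained from $Q$ by the following four changes.

1. For $v\in S$, replace the law of $Y_v$ by a new probability law, with density $g_v$. Under it $v$ is infected. If $v\in B_{t-2}$, the number of arrows becomes $\mathrm{Poi}(\delta\mu-\lambda)+d_v-e_v$, with uniform endpoints. This supplies the middle product in (8) and lowers the rate from $v$ to $W$ to $p-r$. The rates of the remaining edges to $B^\circ$ change by at most $2r$, so that the total rates are the true ones.
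2. Apply $J_w-1$ to $Y_w$ for each $w\in W$ that lies in $\mathcal C^+$ or in $Z$.
3. Apply to the correction layer the operator
$$\Xi=\exp\Big(\sum_{\{u,v\}\subseteq S}\beta_{uv}\Delta_{uv}\Big)\prod_{w\in Z}(-R_w).$$
The numbers $\beta_{uv}\in[-2r,2r]$ restore the true rates inside $S$.
4. Apply the factors belonging to the edges of $\mathcal C^+$.

**Lemma 3.** *Let $j_w$ be the density of $J_wQ$. Then $\|j_w\|^2\le(1+o(1))/\rho$. On $\mathcal R$, every $v\in S$ satisfies $\|g_v\|^2\le\rho^{-1}e^{o(1+e_v)}$.*

*Proof.* Let $N$ count the edges of $Y_w$, other than arrows, that lead to $L_{t-1}\setminus S$. Each is live with probability $q'=q/(1-2\delta)$. Given the edges, $w$ is thus infected with probability
$$\pi(N)\ge\max\big(n^{-2},\,1-e^{-q'N-rk_{t-1}}\big).$$
We have $j_w=\mathbf 1\{w\in\mathcal I\}/\pi(N)$, so $\|j_w\|^2=\mathbb E[1/\pi(N)]$.

The variable $q'N+rk_{t-1}$ has mean $rn_{t-1}$. For fixed $\tau>0$, it falls below $(1-\tau)rn_{t-1}$ with probability at most $e^{-c\tau^2pn_{t-1}}$, which is $o(n^{-2})$ by (7). Otherwise $\pi(N)\ge(1-\tau)\rho$. This proves the first bound.

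For $g_v$, changing Poisson rates $a$ to $a'$ multiplies the second moment by $\exp(\sum(a'-a)^2/a)\le e^{Cb}$. It also replaces the rates in $\mathbb E[1/\pi(N)]$ by $a'^2/a=(1+O(q))a$, which does not affect the preceding estimate.

It remains to treat the arrows. Put $\nu=\delta\mu$ and $d=d_v-e_v\le2\lambda$, and let $N'$ be Poisson with mean $(\nu-\lambda)^2/\nu$. The density of $\mathrm{Poi}(\nu-\lambda)+d$ with respect to $\mathrm{Poi}(\nu)$ has second moment
$$e^{\lambda^2/\nu}\,\mathbb E\prod_{i=1}^d\frac{N'+i}\nu\le\exp\Big(\frac{(\lambda-d)^2}\nu+O\Big(\frac\lambda\nu+\frac{\lambda^3}{\nu^2}\Big)\Big),$$
where we used $x\le e^{x-1}$. On $\mathcal R$ we have $(\lambda-d)^2\le o(\lambda^2)+C\lambda e_v$. Since $\lambda^2\le\mu$, the exponent is $o(1+e_v)$. ∎

### Step 4: Patterns

Expand $\Xi$ as a power series in the $\Delta$'s. A monomial *touches* the endpoints of its pairs. For $A\subseteq S$, let $\Xi_A$ collect the monomials whose touched nodes in $S$ are exactly $A$.

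Put $z=b^{-1/8}$ and $\chi=k_{t-1}r^2/(\delta p)$. By Lemma 5,
$$\sum_Az^{|A|}\|\Xi_AQ\|^2\le\exp(Cz^2k^2\theta/n)\,(e^{z\chi}-1-z\chi)^{|Z|}.$$
Since $k\le bn$, it follows that
$$\|\Xi_AQ\|\le e^{o(k)}z^{-|A|/2}(Cz\theta k/n)^{|Z|}. \tag{10}$$

Split each term according to $A$, and then split it further in two ways.

- For every untouched leaf $v\in S\setminus\{s\}$ of $\mathcal C^+$, write $g_v=1+(g_v-1)$. Call $v$ *blank* if it takes the summand $1$. The factor $\Delta_{uv}-\bar\Delta_u$ of a blank leaf acts on $O_u$. The other nodes of $\mathcal C^+$ form the *visible tree*.
- For every visible $w\in S\setminus\{s\}$, split $\Delta_{uw}-\bar\Delta_u$ into its two summands. The edge is *kept* if it takes $\Delta_{uw}$, which acts on the main layer. It is *cut* if it takes $-\bar\Delta_u$, which acts on $O_u$. Edges into $W$ are always kept.

A *pattern* $\omega$ consists of the visible tree with its node labels, the designation of its edges as kept or cut, and the set $Z$. Its *nodes* are those of the visible tree and of $Z$.

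We now average over the history. A sum over sets $S$ of profile $\mathbf k$ equals $\prod_j\binom{n_j}{k_j}$ times an average over a uniformly chosen such set. Given the resulting outer history, $S$ is placed uniformly in $U$, and its nodes choose uniform parents in the preceding levels. So $s$ is uniform in $U$. Given $s$, every labelled tree $\mathcal C$ of profile $\mathbf k$ has the same weight
$$\frac{\prod_{j\ge1}(n_j)_{k_j}\,n_{j-1}^{-k_j}}{(|U|-1)_{k-1}}\le\big((1+o(1))r\big)^{k-1}, \tag{11}$$
where $(x)_j$ is the falling factorial.

Fix $\mathbf k$, the outer history and $s$. Let $X_\omega$ be the sum of the terms with pattern $\omega$, each multiplied by (11) and by $\mathbf 1_{\mathcal R}$, and averaged over the rest of the history. Then
$$\Pr(\hat s=s,\ \mathcal R)=\sum_{\mathbf k}\mathbb E\Big[\frac1{|U|}\sum_{s\in U}\mathbb E_Q\Big(\mathbf 1\{\hat s=s\}\sum_\omega X_\omega\Big)\Big],$$
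where the first expectation is over the outer history. Since $\sum_sQ(\hat s=s)\le1$, the Cauchy–Schwarz inequality gives
$$\Pr(\hat s=s,\ \mathcal R)\le\frac C{\sqrt n}\sum_{\mathbf k}\ \sup\Big\|\sum_\omega X_\omega\Big\|. \tag{12}$$
The supremum is over the outer history and $s$.

### Step 5: The Norm of One Pattern

Let $h$ be the number of nodes of $\omega$. Call $\omega$ *small* if $h\le\sqrt b\,n$, and *large* otherwise. Let $c_u$ count the cut edges from $u$ to its children. Write $\mathrm{cut}(\omega)$ and $\mathrm{kept}(\omega)$ for the total numbers of cut and kept edges.

Suppose that each visible node $u$ has $\ell_u$ blank children, and let $\ell=\sum_u\ell_u\le bn$. Order these children, at the cost of a factor $\prod_u1/\ell_u!$. Their labels range over the distinct elements of $U$ outside the pattern.

By relabelling symmetry, the rest of the history can be sampled independently of these labels. A blank leaf is untouched and has node factor $1$. Its label therefore occurs only in its own factor $\Delta_{uv}-\bar\Delta_u$, and we may sum over these labels before taking norms.

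Apply Lemma 6, with $\alpha=2\sqrt b$ for small patterns and $\alpha=1$ for large ones. Together with Lemma 5, it bounds the norm of the resulting function of the pieces $O_u$ by
$$\prod_u\sqrt{(c_u+\ell_u)!}\ \cdot\ (\delta\mu)^{-\mathrm{cut}(\omega)/2}\Big(\frac{8\sqrt\alpha\,n}{\delta p}\Big)^{\ell/2}. \tag{13}$$
Each kept edge has norm $((1-5\delta)p)^{-1/2}$. Factors acting on different pieces are independent, so their norms multiply.

Multiply the term by $(1+\gamma)^k$, and distribute this factor and all factors $e^{o(k)}$ over the nodes of $S$. By (9) and (11), every edge of $\mathcal C^+$ carries a weight of at most $(1+o(1))r$. Since $r^2n/p\le1$, each blank leaf contributes at most $C\alpha^{1/4}$. Moreover,
$$\frac{\sqrt{(c_u+\ell_u)!}}{\ell_u!}(C\alpha^{1/4})^{\ell_u}\le\sqrt{2^{c_u}c_u!}\ \frac{(\sqrt2C\alpha^{1/4})^{\ell_u}}{\sqrt{\ell_u!}}.$$

Now sum, node by node, over $\ell_u$ and over whether $u\in A$. For a small pattern, the options with $\ell_u\ge1$ or $u\in A$ have total relative weight $o(1)$, by this inequality and (10).

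A non-root leaf of the visible tree that uses neither option carries $g_u-1$ or $j_u-1$. By Lemma 3, this factor has squared norm at most $(1+o(1))/\rho-1$. Its other options add $o(\rho^{-1/2})$ to the norm. Accordingly, put
$$a_u=\begin{cases}(1+\gamma)/\rho-1,&u\text{ is a non-root leaf of the visible tree},\\ 1/\rho,&u\text{ is any other visible node}.\end{cases}$$
Using $r^2/p=\theta/n$, $r^2/\mu=\theta/n^2$ and $\theta\le\rho$, we obtain
$$(1+\gamma)^{2k}\|X_\omega\|^2\le\prod_{u\text{ visible}}\big[(1+O(\gamma))\,a_u\,c_u!\big]\Big(\frac\theta{(1-5\delta)n}\Big)^{\mathrm{kept}(\omega)}\Big(\frac{C\theta}{n^2}\Big)^{\mathrm{cut}(\omega)}\Big(\frac{Cz^2k^2}{n^2}\Big)^{|Z|}. \tag{14}$$

For a large pattern, the sums over $\ell_u$ still converge, and $a_u\ge\gamma/\rho$. The same calculation therefore loses at most a constant factor for each node of $S$. The total loss is $C^{bn}=e^{o(h)}$, which is absorbed by the factors of the $h$ nodes. So (14) holds for all patterns.

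### Step 6: Summing over Patterns

The *signature* of a pattern is its node set together with its set of kept edges. We claim that patterns with different signatures are orthogonal.

A kept edge present in only one of two patterns gives a mean-zero factor in a coordinate on which the other does not depend. Suppose instead that a node $v\ne s$ belongs to only one of them. Integrate over $Y_v$, $O_v$, and the pairs at $v$ in the main and correction layers. The terms of the other pattern do not depend on these coordinates. Every term of the pattern containing $v$ integrates to zero, for one of the following reasons.

- If $v$ has a child in $\mathcal C^+$, that edge applies a difference operator to $O_v$ or to a main pair at $v$.
- If $v$ is touched, a difference operator acts on a correction pair at $v$.
- Otherwise $v$ carries the mean-zero factor $g_v-1$ or $j_v-1$.

This proves the claim.

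Fix a signature, viewed as a forest. Besides the component of $s$, it has $\mathrm{cut}(\omega)+|Z|$ components. To recover $\omega$, first choose $Z$, in at most $2^{\mathrm{cut}(\omega)+|Z|}$ ways. Then choose a root and a parent for each remaining component.

A component of size $x$ has $x\le\gamma^{-1}(1+\gamma)^x$ possible roots. In a small pattern, it has at most $\sqrt b\,n$ possible parents. The same bound holds in a large pattern once we have specified which of its nodes lie in $S$. There are $\sum_{i\le bn}\binom hi=e^{o(h)}$ ways to specify them.

Apply Cauchy–Schwarz within each signature, first over $Z$ and then over the other choices:
$$\Big\|\sum_\omega X_\omega\Big\|^2\le\sum_\omega(1+2\gamma)^h\,2^{|Z|}\,(C\sqrt b\,n)^{\mathrm{cut}(\omega)}\,\|X_\omega\|^2.$$

Insert (14). The sum over $Z$ contributes at most $(1+Cz^2k^2/n^2)^n=e^{o(k)}$. What remains is a weighted sum over labelled trees rooted at $s$, with the following weights:

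- a kept edge has weight $\theta/((1-5\delta)n)$;
- a cut edge has weight $\zeta\theta/n$, where $\zeta=C\sqrt b\to0$;
- a node $u$ has weight $\Lambda a_uc_u!$, where $1\le\Lambda\le1+O(\gamma)$.

Let $y_i$ bound the total weight of the subtrees of height at most $i$ at a given non-root node. Each child has at most $n$ labels. Kept children give an exponential series. Cut children give a geometric series, because of the factor $c_u!$. Starting from $y_{-1}=0$, we may therefore take
$$y_{i+1}=\Lambda\Big[\frac{1+\gamma}\rho-1+\frac1\rho\Big(\frac{e^{\theta y_i/(1-5\delta)}}{1-\zeta\theta y_i}-1\Big)\Big].$$
If $y_i\le1/\theta-1$, then (7) gives
$$y_{i+1}+1\le\big(1+O(\gamma+\delta)\big)\frac{e^{1-\theta}}\rho\le\frac{1+O(\gamma+\delta)}{(1+\epsilon)\theta}\le\frac1\theta,$$
once $\gamma$ and $\delta$ are small enough in terms of $\epsilon$. Hence $\theta y_i\le1$ for all $i$, and the total weight at the root is at most $C/\rho$. We conclude that
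$$\Big\|\sum_\omega X_\omega\Big\|^2\le\frac C\rho(1+\gamma)^{-2k}e^{o(k)}\le\frac C\rho(1+\gamma)^{-k}.$$

A profile has $t$ coordinates, so $\sum_{\mathbf k}(1+\gamma)^{-k/2}\le C^t$. Also $\rho n\ge c\min(\lambda^t,n)\ge c^t\lambda^{t/2}$, up to a factor $(1+o(1))^t$ from the redefinition of $\lambda$. Inequality (12) now gives
$$\Pr(\hat s=s,\ \mathcal R)\le\frac{C^t}{\sqrt{\rho n}}\le\big(C\lambda^{-1/4}\big)^t\to0.$$
Since $\Pr(\mathcal R)\to1$, the theorem follows. ∎

## Appendix D. Necessary Inequalities

We use Bernstein's inequality in the following form. If $X$ is a sum of independent variables, each within $M$ of its mean, then
$$\Pr(|X-\mathbb EX|\ge x)\le2\exp\Big(-\frac{x^2}{2\operatorname{Var}X+2Mx/3}\Big).$$

**Lemma 4.** *If $X$ is a sum of independent variables in $[0,M]$, then for all $\gamma,y>0$,*
$$\Pr\Big(X\ge\frac{e^\gamma-1}\gamma\,\mathbb EX+\frac{My}\gamma\Big)\le e^{-y}.$$

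*Proof.* Convexity gives $\mathbb Ee^{\gamma X/M}\le\exp((e^\gamma-1)\mathbb EX/M)$. Apply Markov's inequality. ∎

The next lemma is the classical orthogonality of the Charlier polynomials.

**Lemma 5.** *Let $Q$ be a product of Poisson laws with mean $\nu$, and let $\Delta_i$ be the difference operator of coordinate $i$. The densities of the measures $\prod_i\Delta_i^{j_i}Q$ are orthogonal, with squared norms $\prod_i(j_i!/\nu^{j_i})$. In particular, suppose that the coordinates are ordered pairs of nodes and that each $u$ occurs $i_u$ times among $u_1,\dots,u_\ell$. Then, for every $\phi:V^\ell\to\mathbb R$,*
$$\Big\|\sum_{w\in V^\ell}\phi(w)\prod_{i=1}^\ell\Delta_{u_iw_i}\,Q\Big\|^2\le\nu^{-\ell}\prod_ui_u!\,\sum_w\phi(w)^2.$$

*Proof.* In one coordinate $N$, the measure $e^{x\Delta}Q$ has density $e^{-x}(1+x/\nu)^N$. The inner product of the densities for $x$ and $x'$ is $e^{xx'/\nu}$. Comparing coefficients proves the first claim.

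A monomial with multiplicities $j_{uw}$ arises from $\prod_ui_u!/\prod_{u,w}j_{uw}!$ tuples. Cauchy–Schwarz over these tuples proves the second claim. ∎

**Lemma 6.** *Let $0<\alpha\le1$ and $\ell\le\alpha n$, and let $V'\subseteq V$ satisfy $|V\setminus V'|\le\alpha n$. Define a function on $V^\ell$ by*
$$\phi=\sum_{w_1,\dots,w_\ell\in V'\text{ distinct}}\ \bigotimes_{i=1}^\ell\Big(\mathbf 1_{w_i}-\frac1n\Big).$$
*Then $\sum_w\phi(w)^2\le(8\sqrt\alpha\,n)^\ell$.*

*Proof.* Multiplying out the tensor product gives $2^\ell$ sums, each bounded pointwise by $1$ in absolute value. So $\|\phi\|_\infty\le2^\ell$.

The indicator that the $w_i$ are distinct equals $\sum_\pi\operatorname{sgn}(\pi)\mathbf 1\{w_{\pi(i)}=w_i\text{ for all }i\}$, where $\pi$ ranges over the permutations of $\{1,\dots,\ell\}$. For each $\pi$, the sum over the $w_i$ factors over the cycles of $\pi$. A cycle of length $j$ gives a factor of $\ell^1$-norm at most $2^jn$. A fixed point gives at most $2\alpha n$, because $\sum_{w\in V}(\mathbf 1_w-1/n)=0$.

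A permutation with $\operatorname{cyc}(\pi)$ cycles has $\operatorname{fix}(\pi)\ge2\operatorname{cyc}(\pi)-\ell$ fixed points. Hence $\alpha^{\operatorname{fix}(\pi)}\le\alpha^{\operatorname{fix}(\pi)/2}\le\alpha^{\operatorname{cyc}(\pi)-\ell/2}$, and
$$\|\phi\|_1\le2^\ell\alpha^{-\ell/2}\sum_\pi(\alpha n)^{\operatorname{cyc}(\pi)}=2^\ell\alpha^{-\ell/2}\prod_{i=0}^{\ell-1}(\alpha n+i)\le(4\sqrt\alpha\,n)^\ell.$$
The lemma follows from $\sum_w\phi(w)^2\le\|\phi\|_\infty\|\phi\|_1$. ∎
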